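# Federated Mirror Descent under Heavy-Tailed Noise without Clipping: Averaging $m$ Agents Multiplies the Tail Exponent by $m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated mirror descent method of Yu, Liao, Yuan, Ho and Zhou clips the local gradients and averages the local iterates. We ask how much of the work of clipping is already done by the average. For $m$ independent agents on a compact domain, with noise having only a $p$th moment, $1<p\le2$, we prove that the unclipped method depends on the failure probability $\delta$ through $\delta^{-1/(mp)}$ instead of $\delta^{-1/p}$. After $R$ communication rounds, this term is negligible whenever $\delta\ge R^{1-m}$, and the confidence then enters only through $\log(1/\delta)/m$. The polynomial term is sharp for every steep mirror map, and it disappears if the server takes a half step. Averaging in the dual space gives no such gain. The mechanism is a new mixing inequality, valid for every separately convex Bregman divergence on a compact domain.

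**Index Terms:** Federated learning, mirror descent, heavy-tailed noise, primal averaging, separate convexity, high probability convergence.

## I. Introduction

In federated optimization, agents take local stochastic gradient steps and a server periodically averages their states. When the gradient noise has only a $p$th moment with $1<p\le2$, high probability guarantees are usually obtained by clipping. This approach is well developed for a single agent [2], [3] and for multi-agent systems [4], [5]. Yu et al. [1] combined it with mirror descent. Their Clipped FedSMD algorithm has the stated rate $\mathcal O(T^{\frac{1-p}{2p}}\log^\gamma T\,\log^2\frac1\delta)$ after $T$ iterations, for any $\gamma>1$.

Recent work shows that clipping is not needed for the optimal exponent $T^{\frac{1-p}{p}}$ in expectation [6]–[10]. High confidence is a different matter. Even for $p\ge2$, the tail bounds for unclipped methods in [11], [12] contain a term of order $\delta^{-1/p}$. On unbounded domains, polynomial dependence on $1/\delta$ is unavoidable for fixed linear combinations of stochastic gradients [7]. Adding agents does not look helpful, since a mean of $m$ independent variables with tail exponent $p$ still has tail exponent $p$. Confidence amplification therefore normally uses a robust selection rule [13].

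However, the server in [1] does not average gradients. It averages the primal points produced by nonlinear mirror steps. This choice is usually regarded as a weakness: it causes the "curse of primal averaging" [14], and its analysis relies on separate convexity of the Bregman divergence [15], [16]. We ask:

*If the clipping is deleted from Clipped FedSMD, how heavy is the tail of its error?*

Our contributions are as follows.

- **A mixing inequality.** Separate convexity alone makes the arithmetic mean robust. Replacing a fraction $s$ of a point by an arbitrary feasible point raises the divergence by at most $16J\log\frac1{1-s}$, where $J$ is the largest Jensen gap of the mirror map (Theorem 1). For the Kullback–Leibler divergence this is elementary, and it underlies the mixing updates of online learning [17]. We have not found the general statement in the literature.

- **The tail exponent is $mp$.** Suppressing problem constants, the error of the unclipped method after $R$ rounds and $T$ iterations is at most
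$$
\sqrt{\frac{\Omega}{R}}+\Big(\frac{\Omega}{T}\Big)^{\frac{p-1}{p}}+T^{\frac{1-p}{p}}\big(\delta R^{m-1}\big)^{-\frac1{mp}},\qquad \Omega\asymp1+\frac{\log(1/\delta)}{m}
$$
(Theorem 3). Thus two agents suffice for confidence $1-1/R$. A server half step removes the last term for all $m$ and $\delta$. With horizon-free stepsizes and a fixed communication period, the exponent of $T$ is twice that of [1] (Corollary 1).

- **Sharpness, and a separation from dual averaging.** For every steep mirror map and every nonincreasing stepsize schedule, the last term is attained up to an absolute constant whenever it dominates. A server that averages dual variables instead incurs $\delta^{-1/p}$ for every $m$ (Theorem 4). At $\delta=1/R$ its worst-case error does not tend to zero.

Unlike [1], we assume a compact domain and independent noise across agents, and we output an average of the server's iterates.

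**Notation.** $\|\cdot\|$ is any norm on $\mathbb R^n$, $\|\cdot\|_*$ is its dual, and $[m]=\{1,\dots,m\}$. For a scalar sequence $\alpha$, $\|\alpha\|_q$ is its $\ell^q$ norm. The letter $C$ denotes absolute constants, independent in particular of $m$, $n$ and $p$.

## II. Problem setting

A server and $m$ agents solve
$$
\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x),
$$
where $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter $\Delta>0$. Let $x^*$ be a minimizer. The functions $f_i$ may differ.

**Assumption 1.** A query of agent $i$ at $x$ returns $\widehat\nabla f_i(x)=\nabla f_i(x)+\xi$, a measurable function of $x$ and a fresh random seed. All seeds are independent, though not necessarily identically distributed. For every $x$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_*^p\le\sigma^p$, where $\sigma>0$ and $p\in(1,2]$.

**Assumption 2.** Each $f_i$ is convex, and $\nabla f_i(x)$ is a subgradient with $\|\nabla f_i(x)\|_*\le G$ for all $x\in\mathcal X$.

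Since $\mathcal X$ is compact, Assumption 2 covers smooth convex objectives.

Let $\mathcal D$ be an open convex set with $\mathcal X\subset\overline{\mathcal D}$ and $\mathcal X^\circ:=\mathcal X\cap\mathcal D\neq\emptyset$. The mirror map $\Phi$ is continuously differentiable on $\mathcal D$, and is continuous and $1$-strongly convex on $\mathcal X$. As usual, we require
$$
Q(\theta):=\arg\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\Phi(x)\}\in\mathcal X^\circ\quad\text{for all }\theta.
$$
We call $\Phi$ *steep* if $\mathcal X^\circ$ is the relative interior of $\mathcal X$. The entropy on the simplex is the main example. For $x\in\mathcal X$ and $y\in\mathcal X^\circ$, write
$$
D(x\|y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .
$$
We do not assume that $D$ is bounded. First-order optimality and the three-point identity give the following standard estimate.

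**Lemma 1.** *If $x^+=\arg\min_{u\in\mathcal X}\{\alpha\langle g,u\rangle+D(u\|x)\}$, then for all $u\in\mathcal X$,*
$$
D(u\|x^+)-D(u\|x)\le\alpha\langle g,u-x^+\rangle-\tfrac12\|x^+-x\|^2 .
$$

Our last assumption is the separate convexity used in [1].

**Assumption 3.** For every $x\in\mathcal X$, the function $D(x\|\cdot)$ is convex on $\mathcal X^\circ$.

Fix an initial point $z_1\in\mathcal X^\circ$ and set
$$
J=\max_{x,y\in\mathcal X}\Big\{\frac{\Phi(x)+\Phi(y)}2-\Phi\Big(\frac{x+y}2\Big)\Big\},\qquad \Theta=\max_{x\in\mathcal X}D(x\|z_1).
$$
The expression in braces equals $\frac12D(x\|z_1)+\frac12D(y\|z_1)-D(\frac{x+y}{2}\|z_1)$. Together with strong convexity, this gives
$$
\Delta^2/8\le J\le\Theta<\infty. \tag{1}
$$

## III. The main algorithm and convergence analysis

The plain version of the following algorithm is that of [1] with the clipping removed and the stepsize held constant within each round.

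> **Algorithm 1: FedSMD without clipping**
>
> **Initialization:** the point $z_1$, communication period $P$, number of rounds $R$, and deterministic stepsizes $\alpha=(\alpha_r)_{r\le R}$ with $\alpha_r>0$. Put $T=PR$.
>
> **Updating rule:** for $r=1,\dots,R$:
>
> (1) Each agent $i$ starts at $x_0=z_r$, computes
> $$x_{k+1}=\arg\min_{x\in\mathcal X}\{\alpha_r\langle\widehat\nabla f_i(x_k),x\rangle+D(x\|x_k)\},\qquad k=0,\dots,P-1,$$
> and uploads $y_{i,r}=x_P$.
>
> (2) The server forms $\bar y_r=\frac1m\sum_i y_{i,r}$. It broadcasts $z_{r+1}=\bar y_r$ (*plain version*) or $z_{r+1}=\frac12(z_r+\bar y_r)$ (*damped version*).
>
> **Output after $N$ rounds:** $\widehat z_N=\sum_{r\le N}\alpha_rz_r\big/\sum_{r\le N}\alpha_r$.

Let $\mathcal F_r$ be generated by the seeds of the first $r$ rounds. We use two classical inequalities.

**Lemma 2.** *(a) (von Bahr–Esseen [18]) Real martingale differences $U_k$ satisfy $\mathbb E|\sum_kU_k|^p\le2\sum_k\mathbb E|U_k|^p$ for $1\le p\le2$.*

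*(b) (Ville) A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.*

The usual use of Assumption 3 is Jensen's inequality, $D(x\|\bar y)\le\frac1m\sum_iD(x\|y_i)$. A single outlier can make the right side arbitrarily large. The next result shows that it cannot do so to the left side.

**Theorem 1.** *Under Assumption 3, for all $x,z\in\mathcal X$, $y\in\mathcal X^\circ$ and $s\in[0,1)$,*
$$
D\big(x\,\|\,(1-s)y+sz\big)\le D(x\|y)+16J\log\frac1{1-s}. \tag{2}
$$
*For no mirror map can $16J$ be replaced by a number smaller than $J/\log2$.*

*Proof.* We write $D(x\|\cdot)$ and $D(z\|\cdot)$ as the two partial derivatives of one function and use the convexity of both. For $a,b\in[0,1]$, put
$$
w(a,b)=\frac{y+ax+bz}{1+a+b}\in\mathcal X^\circ,\qquad F(a,b)=\Phi(y)+a\Phi(x)+b\Phi(z)-(1+a+b)\Phi(w(a,b)).
$$
Then $F$ is $C^1$, with $\partial_aF=D(x\|w)\ge0$ and $\partial_bF=D(z\|w)\ge0$. The function $\Psi(a,b)=F(a,b)-F(a,0)-F(0,b)$ vanishes on both axes, and
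$$
\partial_a\Psi=D(x\|w(a,b))-D(x\|w(a,0)),\qquad \partial_b\Psi=D(z\|w(a,b))-D(z\|w(0,b)).
$$
We have $w(a,b)=(1-t)w(0,b)+t\,w(1,b)$ with $t=\frac{a(2+b)}{1+a+b}\in[0,1]$, and symmetrically in the other variable. Assumption 3 therefore gives
$$
\partial_b\Psi(a,b)\le\frac{a(2+b)}{1+a+b}\,\partial_b\Psi(1,b), \tag{3}
$$
$$
\partial_a\Psi(a,b)\le\frac{b(2+a)}{1+a+b}\,\partial_a\Psi(a,1)\le2b\,\partial_aF(a,1). \tag{4}
$$

Let $u=(y+z)/2$. Since $\frac{x+u}2=\frac14x+\frac34\cdot\frac{x+2u}3$, convexity of $\Phi$ yields
$$
F(1,1)-F(0,1)=\Phi(x)+2\Phi(u)-3\Phi\big(\tfrac{x+2u}3\big)\le2\Phi(x)+2\Phi(u)-4\Phi\big(\tfrac{x+u}2\big)\le4J.
$$
Integrating (4) over $a\in[0,1]$ gives $\Psi(1,b)\le8Jb$. Hence $\partial_b\Psi(1,0)\le8J$.

Next, integrate (3) in the second variable, divide by $a$, and let $a\downarrow0$. With $\varphi(s)=D(x\|(1-s)y+sz)$, we obtain
$$
\varphi\Big(\frac b{1+b}\Big)-\varphi(0)=\partial_a\Psi(0,b)\le\int_0^b\frac{2+v}{1+v}\,\partial_b\Psi(1,v)\,dv .
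$$
Dividing by $b$ and letting $b\downarrow0$ shows that $\varphi'_+(0)\le16J$. The same bound with $(1-s)y+sz$ in place of $y$ reads $(1-s)\varphi'_+(s)\le16J$. Since $\varphi$ is continuous and convex on $[0,1)$, integration proves (2).

Finally, suppose (2) holds with a constant $\kappa$ in place of $16J$. For $x,z\in\mathcal X^\circ$, both $D(x\|\frac{x+z}2)$ and $D(z\|\frac{x+z}2)$ are then at most $\kappa\log2$. Their mean is the Jensen gap of $(x,z)$. As $\mathcal X^\circ$ is dense in $\mathcal X$, we get $J\le\kappa\log2$. ∎

Combining (2) with Jensen's inequality gives, for every nonempty $S\subset[m]$,
$$
D(x^*\|\bar y_r)\le\frac1{|S|}\sum_{i\in S}D(x^*\|y_{i,r})+16J\log\frac m{|S|}. \tag{5}
$$
Thus the analysis may discard agents after seeing their noise, although the server discards none. To use this, we need a bound for each agent that involves only its own noise.

**Proposition 1.** *Under Assumptions 1 and 2,*
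$$
D(x^*\|y_{i,r})\le D(x^*\|z_r)-\alpha_rP\,[f_i(z_r)-f_i(x^*)]+\varepsilon_r+W_{i,r},
$$
*where $\varepsilon_r=4\alpha_r^2G^2P^2+2P\alpha_r^p\sigma^p\Delta^{2-p}$. Conditionally on $\mathcal F_{r-1}$, the variables $W_{1,r},\dots,W_{m,r}$ are independent and centered, with $L^p$ norms at most*
$$
b_r:=12\alpha_r\sigma\Delta P^{1/p}.
$$
*For an agent without noise, $W_{i,r}=0$.*

*Proof.* Fix $i$ and $r$, and abbreviate $\alpha_r$ and $z_r$ to $\alpha$ and $z$. Let $\xi_k$ be the noise at $x_k$, and let $d=\|x_{k+1}-x_k\|$. As in [8], we use $d\le\Delta$:
$$
\alpha(G+\|\xi_k\|_*)d-\tfrac12d^2\le\alpha^2G^2+\zeta_k,\qquad \zeta_k:=\min\{\alpha^2\|\xi_k\|_*^2,\ \alpha\Delta\|\xi_k\|_*\}.
$$
By Lemma 1, for every $u\in\mathcal X$,
$$
D(u\|x_{k+1})-D(u\|x_k)\le\alpha\langle\nabla f_i(x_k)+\xi_k,u-x_k\rangle+\alpha^2G^2+\zeta_k. \tag{6}
$$

Put $c_k=1-k/P$ and $V_k=D(x^*\|x_k)+c_kD(z\|x_k)$, so that $V_0=D(x^*\|z)$ and $V_P=D(x^*\|y_{i,r})$. Let $\rho_k=\|x_k-z\|$ and $v_k=x^*-x_k+c_{k+1}(z-x_k)$. Applying (6) with $u=x^*$ and $u=z$, and using $D(z\|x_k)\ge\rho_k^2/2$, gives
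$$
V_{k+1}-V_k\le\alpha\langle\nabla f_i(x_k)+\xi_k,v_k\rangle+2\alpha^2G^2+2\zeta_k-\frac{\rho_k^2}{2P}.
$$
Assumption 2 implies $\langle\nabla f_i(x_k),v_k\rangle\le f_i(x^*)-f_i(z)+2G\rho_k$. Also, $2\alpha G\rho_k-\rho_k^2/(2P)\le2\alpha^2G^2P$. Hence
$$
V_{k+1}-V_k\le-\alpha[f_i(z)-f_i(x^*)]+4\alpha^2G^2P+2\mathbb E_k\zeta_k+U_k,
$$
where $\mathbb E_k$ conditions on $\mathcal F_{r-1}$ and the agent's earlier seeds, and
$$
U_k=\alpha\langle\xi_k,v_k\rangle+2(\zeta_k-\mathbb E_k\zeta_k).
$$
Since $\zeta_k\le\alpha^p\|\xi_k\|_*^p\Delta^{2-p}$, summing over $k$ proves the inequality with $W_{i,r}=\sum_kU_k$.

The $U_k$ are martingale differences. Their conditional $L^p$ norms are at most $6\alpha\sigma\Delta$, because $\|v_k\|\le2\Delta$ and $\zeta_k\le\alpha\Delta\|\xi_k\|_*$. Lemma 2(a) gives the bound $b_r$. Given $\mathcal F_{r-1}$, different agents' variables depend on disjoint sets of seeds, so they are independent. ∎

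In view of (5), the noise of a round enters through the function
$$
M_h(W)=\min_{\emptyset\ne S\subset[m]}\Big\{\frac1{|S|}\sum_{i\in S}W_i+h\log\frac m{|S|}\Big\}.
$$
At moderate values, $M_h$ behaves like a truncated mean, which we treat by Catoni's exponential method [19]. At large values it is controlled by a *geometric* mean of the $W_i$, and a geometric mean of $m$ independent $L^p$ variables lies in $L^{mp}$.

**Proposition 2.** *Let $W_1,\dots,W_m$ be independent and centered, with $\mathbb E|W_i|^p\le b^p$ and $0<b\le h/128$. There are functions $X,Y$ of $W$ with $M_h(W)\le X+Y$ such that*
$$
\mathbb E\exp\Big(\frac{mX}{4h}\Big)\le\exp\big(5m(b/h)^p\big),\qquad \mathbb E\,Y^{mp}\le(8b)^{mp}.
$$
*Moreover, either $Y=0$ or $Y=M_h(W)>2h$.*

*Proof.* By scaling, take $h=1$. Write $M=M_1(W)$ and set
$$
K=2+\frac{m-1}m\log\frac1b,\qquad X=\min\{M,K\},\qquad Y=M\,\mathbf 1\{M>K\}.
$$

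*The bound on $X$.* Let $L=\#\{i:W_i>1\}$. Suppose first that $L\le m/2$, and let $\mu\le1$ be the mean of the $W_i$ over $S=\{i:W_i\le1\}$. Then
$$
\mu=\frac1m\sum_{i\in S}W_i+\frac Lm\mu,\qquad \log\frac m{m-L}\le\frac{2L}m.
$$
Hence $mM\le\sum_i\psi(W_i)$, where $\psi(w)=w$ for $w\le1$ and $\psi(w)=3$ for $w>1$. For all real $w$,
$$
e^{\psi(w)/4}\le1+w/4+|w|^p .
$$
Indeed, for $|w|\le1$ this follows from $e^t\le1+t+t^2$ on $[-1,1]$. For $w<-1$ the right side is at least $1$, and for $w>1$ it exceeds $9/4>e^{3/4}$. Independence now gives
$$
\mathbb E\big[e^{mX/4};L\le m/2\big]\le(1+b^p)^m .
$$
If $L>m/2$, then $L\ge(m+1)/2$. By a union bound, this has probability at most $2^mb^{p(m+1)/2}$. Therefore
$$
\mathbb E\big[e^{mX/4};L>m/2\big]\le e^{mK/4}2^mb^{p(m+1)/2}\le2\sqrt e\,b^p\big(2\sqrt e\,b^{1/4}\big)^{m-1}\le4b^p,
$$
where we used $16e^2<128$. The sum of the two contributions is at most $e^{5mb^p}$.

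*The bound on $Y$.* Let $\Gamma=\prod_i\max\{W_i,b\}^{1/m}$. By independence,
$$
\mathbb E\,\Gamma^{mp}\le(2b^p)^m\le(2b)^{mp}.
$$
It suffices to prove $M\le4\Gamma$ whenever $M>K$. For $m=1$ this is clear, since $M=W_1$.

For $m\ge2$, the condition $M>K$ gives $\log(1/b)\le2(M-2)$. Let $\rho$ be the fraction of indices with $W_i\le M/2$. If $\rho>0$, choosing these indices as $S$ gives $M\le M/2+\log(1/\rho)$. Thus in all cases $\rho\le e^{-M/2}$. Since $\Gamma\ge b^\rho(M/2)^{1-\rho}$ and $\log(M/2)\le(M-2)/2$,
$$
\log\frac M{2\Gamma}\le\rho\log\frac M{2b}\le\frac52(M-2)e^{-M/2}\le\frac5{e^2}<\log2 .
$$
This proves $M\le4\Gamma$. ∎

We now sum over rounds, treating moderate and large increments separately as in Fuk and Nagaev [20].

**Theorem 2.** *Let Assumptions 1–3 hold, let $R\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,1)$, and suppose $\alpha_rPG\le\Delta$ for all $r$. With probability at least $1-\delta$, for every finite $N\le R$,*
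$$
f(\widehat z_N)-f(x^*)\le\frac{C}{P\sum_{r\le N}\alpha_r}\Big[\Theta+\frac Jm\log\frac2\delta+G^2P^2\|\alpha\|_2^2+\sigma^p\Delta^{2-p}P\|\alpha\|_p^p+\sigma\Delta P^{1/p}\Lambda\Big],
$$
*where $\Lambda=\|\alpha\|_{mp}\,\delta^{-1/(mp)}$ for the plain version and $\Lambda=\|\alpha\|_\infty\frac1m\log\frac2\delta$ for the damped version.*

*Proof.* We may assume $\|\alpha\|_p<\infty$. Consider first the plain version, and set
$$
q=mp,\qquad \beta=\Big(\sum_rb_r^q\Big)^{1/q},\qquad h=\max\{32J,128\beta\}.
$$
By (1), the numbers $\alpha_rP[f_i(z_r)-f_i(x^*)]$ have absolute value at most $\Delta^2\le8J$. Their mean over a nonempty set $S$ therefore differs from their mean over $[m]$ by at most
$$
16J\Big(1-\frac{|S|}m\Big)\le16J\log\frac m{|S|}.
$$
Inserting Proposition 1 into (5) and minimizing over $S$ gives
$$
D(x^*\|z_{r+1})\le D(x^*\|z_r)-\alpha_rP[f(z_r)-f(x^*)]+\varepsilon_r+M_h(W_{1,r},\dots,W_{m,r}).
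$$
Apply Proposition 2 conditionally on $\mathcal F_{r-1}$, with $b=b_r$, and call the resulting variables $X_r,Y_r$. Summation yields
$$
P\sum_{r\le N}\alpha_r[f(z_r)-f(x^*)]\le\Theta+\sum_{r\le N}(\varepsilon_r+X_r+Y_r). \tag{7}
$$

The process $\exp\big(\sum_{r\le N}[mX_r/(4h)-5m(b_r/h)^p]\big)$ is a nonnegative supermartingale. By Lemma 2(b), with probability at least $1-\delta/2$, for all $N$,
$$
\sum_{r\le N}X_r\le\frac{4h}m\log\frac2\delta+20h^{1-p}\sum_rb_r^p. \tag{8}
$$

Each nonzero $Y_r/h$ exceeds $2$, and a nonempty finite sum of such numbers is at most their product. Consequently,
$$
\Big(\sum_{r\le N}\frac{Y_r}h\Big)^q\le\prod_{r\le N}\Big(1+\frac{Y_r^q}{h^q}\Big)-1 .
$$
By successive conditioning, the right side has expectation at most $e^{(8\beta/h)^q}-1\le2(8\beta/h)^q$. Monotone convergence and Markov's inequality show that, with probability at least $1-\delta/2$,
$$
\sum_rY_r\le8\beta(4/\delta)^{1/q}\le32\beta\,\delta^{-1/q}. \tag{9}
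$$

Now $h\ge\Delta^2$ gives $h^{1-p}b_r^p\le144P\alpha_r^p\sigma^p\Delta^{2-p}$. Moreover, $\frac1m\log\frac2\delta=p\log\big((2/\delta)^{1/q}\big)\le4\delta^{-1/q}$, so
$$
\frac hm\log\frac2\delta\le\frac{32J}m\log\frac2\delta+512\beta\,\delta^{-1/q}.
$$
Substituting (8) and (9) into (7) and using convexity of $f$ proves the claim for the plain version.

The damped version is the plain version with $2m$ agents, of which $m$ have zero objective and zero noise and so always upload $z_r$. The global objective of this system is $f/2$. Repeat the argument with $h=\max\{32J,128\sup_rb_r\}$. Choosing the idle agents as $S$ shows that $M_h\le h\log2$, so every $Y_r$ vanishes. The claim follows from (7) and (8). ∎

A constant stepsize gives the main result.

**Theorem 3.** *Let Assumptions 1–3 hold, let $R<\infty$ and $\delta\in(0,1)$, and set*
$$
\Omega=\Theta+\frac Jm\log\frac2\delta,\qquad \alpha_r\equiv\min\Big\{\frac1{GP}\sqrt{\frac\Omega R},\ \frac\Delta\sigma\Big(\frac\Omega{\Delta^2T}\Big)^{1/p}\Big\}.
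$$
*With probability at least $1-\delta$, the plain version satisfies*
$$
f(\widehat z_R)-f(x^*)\le C\Big[G\sqrt{\frac\Omega R}+\sigma\Delta\Big(\frac\Omega{\Delta^2T}\Big)^{\frac{p-1}p}+\sigma\Delta\,T^{\frac{1-p}p}\big(\delta R^{m-1}\big)^{-\frac1{mp}}\Big]. \tag{10}
$$
*The last term may be omitted if $\delta\ge R^{1-m}$. The damped version satisfies (10) without the last term for all $m\ge1$ and all $\delta$.*

*Proof.* If $\Omega>R\Delta^2$, the first term exceeds the trivial bound $G\Delta$. Otherwise $\alpha_1PG\le\Delta$, and Theorem 2 applies. The first four terms in its bracket sum to at most $3\Omega$, and $\Omega/(\alpha_1T)$ is the larger of the first two terms of (10). For the plain version, the remaining term contributes a constant times
$$
\frac{\sigma\Delta P^{1/p}}T\Big(\frac R\delta\Big)^{\frac1{mp}}=\sigma\Delta\,T^{\frac{1-p}p}\big(\delta R^{m-1}\big)^{-\frac1{mp}}.
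$$
When $\delta\ge R^{1-m}$, the second term of (10) absorbs this, because $\Omega\ge\Delta^2/8$.

For the damped version,
$$
\sigma\Delta P^{1/p}\alpha_1\le\Delta^2\Big(\frac{\Omega}{R\Delta^2}\Big)^{1/p}\le8J,
$$
so the remaining term in the bracket of Theorem 2 is at most $8\Omega$. ∎

As in [1], the horizon need not be known.

**Corollary 1.** *Let Assumptions 1–3 hold. Use either the plain version with $m\ge2$ and $r_0=\delta^{-1/(m-1)}$, or the damped version with $r_0=0$. For $\gamma>1/p$, set*
$$
\alpha_r=\frac{\Delta}{PG}\,(r+r_0)^{-1/p}\big(1+\log(r+r_0)\big)^{-\gamma}.
$$
*With probability at least $1-\delta$, simultaneously for all $N\ge\max\{r_0,2\}$,*
$$
f(\widehat z_N)-f(x^*)=\mathcal O\Big(N^{\frac{1-p}p}\log^\gamma N\,\Big(1+\frac1m\log\frac2\delta\Big)\Big),
$$
*with a constant independent of $N$, $m$ and $\delta$.*

*Proof.* Since $\gamma p>1$, the norm $\|\alpha\|_p$ is bounded uniformly in $r_0$. It also bounds $\|\alpha\|_2$ and $\|\alpha\|_\infty$. In the plain case, $\sum_{r\ge1}(r+r_0)^{-m}\le r_0^{1-m}=\delta$, so $\Lambda\le\Delta/(PG)$. Apply Theorem 2 with $R=\infty$ and $\sum_{r\le N}\alpha_r\ge N\alpha_N$. ∎

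**Remark 1.** Independence across agents cannot be dropped. Agents with a common objective and common seeds move identically, so the plain version reduces to the case $m=1$. Theorem 4 below then forces $\delta^{-1/p}$ for steep mirror maps.

We close the section with the two geometries considered in [1].

For *entropic descent*, take the simplex with the $\ell^1$ norm and uniform $z_1$. Then $\Delta=2$, $J=\log2$ and $\Theta=\log n$. If $\delta\ge R^{1-m}$, or if the server is damped, the error is at most
$$
C\Bigg[G\sqrt{\frac{\log n+\frac1m\log\frac2\delta}R}+\sigma\Bigg(\frac{\log n+\frac1m\log\frac2\delta}T\Bigg)^{\frac{p-1}p}\Bigg].
$$
This holds although one large gradient can push an agent arbitrarily far from $x^*$ in divergence. The same values and bound apply to the von Neumann entropy on $n\times n$ density matrices with the trace norm.

For *projected gradient descent*, $J=\Delta^2/8$ and Theorem 3 applies again. This mirror map is not steep, and we do not claim that the last term of (10) is necessary for it.

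## IV. Worst-case examples

We test the sharpness of (10) on instances that can be solved exactly. We compare the plain version with *dual averaging*, in which the server sets
$$
z_{r+1}=Q\Big(\frac1m\sum_i\nabla\Phi(y_{i,r})\Big),
$$
in the spirit of [14]. For steep $\Phi$ and $P=1$, this is minibatch mirror descent. On the simplex, it replaces the arithmetic mean by the normalized geometric mean.

**Theorem 4.** *Let $\Phi$ be steep, let $R<\infty$, and let $\alpha_1\ge\dots\ge\alpha_R>0$ be arbitrary. In each case below, there is an instance satisfying Assumptions 1 and 2, with a common linear objective, on which the stated inequality holds with probability at least $\delta$.*

*(a) For the plain version and $\delta\le16^{-m}R^{1-m}$,*
$$
f(\widehat z_R)-f(x^*)\ge\frac\Delta8\min\Big\{G,\ \frac\sigma{32}\,T^{\frac{1-p}p}\big(\delta R^{m-1}\big)^{-\frac1{mp}}\Big\}.
$$

*(b) For dual averaging and $\delta\le1/16$,*
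$$
f(\widehat z_R)-f(x^*)\ge\frac\Delta8\min\Big\{G,\ \frac\sigma{32}\,(mT)^{\frac{1-p}p}\,\delta^{-\frac1p}\Big\}.
$$

*If the stepsize is constant, the noise is i.i.d.*

*Proof.* In case (a), put $\nu=1$ and $u=8(\delta R^{m-1})^{1/m}$. In case (b), put $\nu=m$ and $u=8\delta$. In both cases $u\le1/2$, and the claimed bound is $\epsilon\Delta/8$, where
$$
\epsilon=\min\Big\{G,\ \frac\sigma{32}(\nu T)^{\frac{1-p}p}(u/8)^{-1/p}\Big\}.
$$

*The instance.* Some point of $\mathcal X$ lies at distance at least $\Delta/2$ from $z_1$. Hence there is $v$ with $\|v\|_*=1$ such that $f_i(x)=\epsilon\langle v,x\rangle$ satisfies $f(z_1)-f(x^*)\ge\epsilon\Delta/2$. Define
$$
w_r=\frac{\alpha_r}{\|\alpha\|_1},\qquad H_r=\frac{2\nu\epsilon P}{w_r},\qquad \pi_r=\frac{u\,w_r^p}{\nu P\|w\|_p^p}.
$$
A query in round $r$ returns $\big(\epsilon+H_r(\pi_r-B)\big)v$, where $B$ is a fresh Bernoulli$(\pi_r)$ variable. Call the outcome $B=1$ a *spike*. The oracle is unbiased. Since $\|w\|_p^p\ge R^{1-p}$, its noise has $p$th moment at most
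$$
2\pi_rH_r^p\le2u(2\epsilon)^p(\nu T)^{p-1}\le\sigma^p .
$$

If $w_1\ge1/4$, the contribution of $z_1$ to the output already gives error at least $\epsilon\Delta/8$. Otherwise, let $r^*$ be the largest index with $\sum_{r\le r^*}w_r\le1/2$. This sum is at least $1/4$. Because $w_r^{p-1}$ is nonincreasing, $\sum_{r\le r^*}w_r^p\ge\|w\|_p^p/4$. Therefore
$$
\sum_{r\le R}P\pi_r=\frac u\nu,\qquad \sum_{r\le r^*}P\pi_r\ge\frac u{4\nu}. \tag{11}
$$
The rounds after $r^*$ carry at least half of the weight. It thus suffices to show that, with probability at least $\delta$, we have $f(z_j)\ge f(z_1)$ for all $j>r^*$.

*The dynamics.* By steepness, the linear functional $\nabla\Phi(Q(\theta))-\theta$ is constant on $\mathcal X$. Adding such a functional to the argument of $Q$ does not change its value. A mirror step from $Q(\theta)$ with gradient $g$ therefore leads to $Q(\theta-\alpha_rg)$. Define
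$$
z(t)=Q(\nabla\Phi(z_1)+tv).
$$
Then $z(0)=z_1$, and $f(z(t))$ is nondecreasing in $t$ because $Q$ is monotone. A local step in round $r$ decreases $t$ by $\alpha_r(\epsilon+H_r\pi_r)$, and a spike additionally increases it by $\alpha_rH_r=2\nu\epsilon P\|\alpha\|_1$. By (11), the total decrease over the whole run is
$$
\sum_r\alpha_rP(\epsilon+H_r\pi_r)=(1+2u)\,\epsilon P\|\alpha\|_1\le2\epsilon P\|\alpha\|_1 . \tag{12}
$$

*Case (a).* Let $E_r$ be the event that every agent has exactly one spike in the whole run, and that all these spikes occur in round $r$. On $E_r$, all agents finish each round at the same point of the curve $z(\cdot)$, so averaging changes nothing. By (12), $t\ge0$ from the end of round $r$ onward. The events $E_r$ are disjoint, and
$$
\mathbb P(E_r)\ge\big(P\pi_r(1-u)\big)^m\ge(P\pi_r/2)^m.
$$
Jensen's inequality and (11) give
$$
\sum_{r\le r^*}\mathbb P(E_r)\ge R^{1-m}(u/8)^m=\delta .
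$$

*Case (b).* The server averages the agents' values of $t$. A single spike raises this average by $2\epsilon P\|\alpha\|_1$, which by (12) keeps it nonnegative for the rest of the run. By (11), some agent has a spike in the first $r^*$ rounds with probability at least $1-e^{-u/4}\ge u/8=\delta$. ∎

**Remark 2.** If $\delta>16^{-m}R^{1-m}$, the last term of (10) is at most $C$ times the second. Theorem 4(a) therefore covers the entire range in which the last term matters, up to the trivial cap $G\Delta$. So the exponent $mp$ is exact for steep mirror maps satisfying Assumption 3.

For the separation, fix $m\ge2$ and $P$, and take $\delta=1/R$. Primal averaging has error $\mathcal O((\log T/T)^{(p-1)/p})$ by Theorem 3. By Theorem 4(b), the worst-case error of dual averaging stays bounded away from zero as $R\to\infty$, under every nonincreasing schedule.

**Remark 3.** The factor $\frac1m\log\frac1\delta$ in the second term of (10) cannot be improved by any algorithm, clipped or not. This follows from the two-point argument of [21].

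Let $\frac12e^{-mT}\le\delta<\frac12$, and choose $v$ with $\|v\|_*=1$ along which $\mathcal X$ has width $\Delta$. Set
$$
\pi=\frac{\log(1/(2\delta))}{2mT},\qquad \epsilon=\min\Big\{G,\frac\sigma2(2\pi)^{\frac{p-1}p}\Big\}.
$$
The oracles $\pm(\epsilon/\pi)Bv$, with $B\sim\text{Bernoulli}(\pi)$, satisfy Assumption 1 for the objectives $\pm\epsilon\langle v,x\rangle$. Under either oracle, all $mT$ answers vanish with probability $(1-\pi)^{mT}\ge2\delta$. The two errors of any point sum to $\epsilon\Delta$. Hence, for one of the signs, the error is at least $\epsilon\Delta/2$ with probability at least $\delta$.

When $J\asymp\Delta^2$, as in the examples of Section III, this matches the second term of (10) for $\log(1/\delta)\ge m\Theta/J$, again up to the cap $G\Delta$. We do not claim optimality of the first term, or a linear speedup in $m$ at fixed $\delta$.

## V. Conclusion

On a compact domain, separate convexity makes the server's arithmetic mean a robust aggregation rule. With $m$ independent agents, it raises the tail exponent of unclipped federated mirror descent from $p$ to $mp$, and this is exact for steep mirror maps. Logarithmic confidence bounds hold without clipping once $m\ge1+\log(1/\delta)/\log R$, and they hold for every $m$ if the server takes a half step. Dual averaging gains no such protection from additional agents. It remains open whether the exponent $mp$ survives when the server is replaced by gossip on a sparse connected graph.
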